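\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\bo}[1]{\boldsymbol{#1}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Derivation of the Cram\'er-Rao Bounds for Polynomial Signals in AR(1) Drift and White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kar, Varshney and Palaniswami obtained second-order expansions of the Cram\'er-Rao bounds for a polynomial signal observed in white noise and autoregressive drift. Their derivation approximates every entry of the inverse noise covariance and then expands multiple power sums, to four orders when the drift is a random walk. In this paper, we give a short, self-contained proof of the same bounds. Differencing the observations makes their covariance tridiagonal, and a slowly varying sequence is nearly an eigenvector of this matrix, except at its two ends. The resulting estimate covers both stable drift ($\rho<1$) and random-walk drift ($\rho=1$), for every polynomial degree and calibration time, with relative error $\cO(N^{-2})$ for $N$ samples. The bounds for multiple sensors follow as well.
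\end{abstract}

\section{Introduction}
\subsection{Estimation under drift}
The bias of a sensor may wander between calibrations. Such errors are serially correlated, so averaging removes them slowly or not at all. Kar, Varshney and Palaniswami \cite{Kar12} quantified this loss for polynomial signals. Their main result \cite[Propositions 3 and 4]{Kar12} gives the first two terms of the large-sample Cram\'er-Rao bound (CRB) for each coefficient. We reprove it here by a simpler route.

\subsection{Models of signal, noise and drift}
At instants $n=1,\ldots,N$, a sensor reports
\begin{align}
z_n=x_n+d_n+w_n,\qquad x_n=\sum_{p=0}^P\beta_p n^p, \label{model}
\end{align}
where $\bo\beta=[\beta_0,\ldots,\beta_P]'$ is unknown and the drift obeys
\begin{align}
d_{n+1}=\rho d_n+\delta_n,\qquad 0\le\rho\le1. \label{drift}
\end{align}
The variables $w_n\sim\mathcal N(0,\sigma^2)$ and $\delta_n\sim\mathcal N(0,\gamma\sigma^2)$ are all independent. The parameters $\sigma^2>0$, $\gamma>0$ and $\rho$ are known.

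\subsection{Related work}
The first-order theory of polynomial regression in stationary noise goes back to Grenander and Rosenblatt \cite{GR57}; a recent survey for the constant signal is \cite{Gin26}. The idea that slowly varying regressors are approximate eigenvectors of a Toeplitz covariance belongs to that theory. For white noise, Peleg and Porat \cite{Peleg91} found the second-order term by perturbing the Hilbert matrix. Approximate and exact inverses of autoregressive and moving-average covariances are studied in \cite{Shaman75}, \cite{ZW88}.

The only proof we know for the model \eqref{model}--\eqref{drift} is that of \cite{Kar12}. It constructs an entrywise approximation of the inverse covariance and splits it into four matrices. Each is summed against pairs of monomials, using power-sum formulas, rearrangements of multiple sums and a table of polylogarithms. At $\rho=1$ the two leading coefficients of this expansion vanish, and two more have to be computed.

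We start instead with the classical differencing transformation \cite{CO49}, \cite{PW54}, which Ansley \cite{Ansley79} used to obtain banded covariances. \emph{Our contribution is to show that, after this step, a single identity for a tridiagonal matrix, Equation \eqref{key}, yields the second-order terms in both regimes.} Only one column of an inverse covariance is needed, and only a geometric series is summed. No cancellation occurs at $\rho=1$. The final inversion of the Hilbert matrix is the same step as in \cite{Kar12}, \cite{Peleg91}, and we include a proof of it.

Section \ref{sec:form} fixes the notation. Section \ref{sec:main} derives the bounds for one sensor, Section \ref{sec:multi} treats several sensors, and Section \ref{sec:conc} concludes. Appendices \ref{app:split}--\ref{app:hilbert} contain the three supporting proofs. Appendix \ref{app:const} checks that our constants equal those of \cite{Kar12} and is not used in the derivation.

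\section{Problem Formulation}\label{sec:form}
\subsection{Calibration and initial drift}
The drift was last reset at instant $1-\tau$, where $\tau\ge1$. Thus $d_{1-\tau}=0$ and\footnote{This agrees with Equations (7) and (20) of \cite{Kar12}, on which its results rest. The sum printed in its Equation (8) has one term too many.}
\begin{align}
\text{Var}(d_1)=\gamma\sigma^2S,\qquad S\triangleq1+\rho^2+\cdots+\rho^{2\tau-2}.
\end{align}
For $\rho<1$ we also allow $\tau=\infty$, for which $S=1/(1-\rho^2)$. For $\rho=1$ we have $S=\tau<\infty$. In every case $d_1$ is independent of the $w_n$ and $\delta_n$ with $n\ge1$.

\subsection{Fisher information and Cram\'er-Rao bound}
Let $\bo\Sigma$ be the covariance of the observations, let $\bo x=[x_1,\ldots,x_N]'$, and assume $N\ge P+2$. As the model is linear and Gaussian, the Fisher Information matrix (FIM) is the positive definite matrix $\bo J$ given by
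\begin{align}
\bo\beta'\bo J\bo\beta=\bo x'\bo\Sigma^{-1}\bo x\quad\text{for all }\bo\beta. \label{fim}
\end{align}
The CRB for $\beta_p$ is $[\bo V]_{p,p}$, where $\bo V\triangleq\bo J^{-1}$. All $\cO(\cdot)$ terms refer to $N\to\infty$ with the other parameters fixed, and they are uniform in the time index $n$.

\section{Main Result: Single Sensor Case}\label{sec:main}
Put $s\triangleq\gamma+(1-\rho)^2$, which is positive even at $\rho=1$. Let $y$ be the unique solution in $[0,1)$ of
\begin{align}
sy=\rho(1-y)^2, \label{def:y}
\end{align}
and define
\begin{align}
\ell\triangleq\frac12+\frac{y}{1-y},\qquad \omega\triangleq1+\gamma S-\rho y.
\end{align}
We first split the FIM into two terms, then estimate each, and finally invert.

\subsection{Differencing the observations}
The difference $z_{n+1}-\rho z_n$ has mean
\begin{align}
v_n\triangleq x_{n+1}-\rho x_n .
\end{align}
Since $x_n$ is a polynomial, this formula defines $v_n$ for all $n$. We write $\bo v=[v_1,\ldots,v_{N-1}]'$.

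Let $\bo T$ be the tridiagonal matrix of order $N-1$ with $s+2\rho$ on the diagonal and $-\rho$ on either side of it. By diagonal dominance, its eigenvalues are at least $s$. Let $\bo i_n$ be the $n$th unit vector and set $\bo g\triangleq\rho\bo T^{-1}\bo i_1$.

\begin{proposition}\label{pr:split}
With $\omega_N\triangleq1+\gamma S-\rho g_1$, we have the exact decomposition
\begin{align}
\sigma^2\bo\beta'\bo J\bo\beta=\bo v'\bo T^{-1}\bo v+\frac{(x_1+\bo g'\bo v)^2}{\omega_N}. \label{split}
\end{align}
Moreover, $g_n=y^n+\cO(y^N)$ for $1\le n\le N-1$.
\end{proposition}
\begin{IEEEproof} See Appendix \ref{app:split}. \end{IEEEproof}

In particular, $\omega_N=\omega+\cO(y^N)$ and, for each fixed $j\ge0$,
\begin{align}
\sum_n g_n=\frac{y}{1-y}+\cO(N^{-1}),\quad \sum_n n^j|g_n|=\cO(1). \label{gsum}
\end{align}

\subsection{Computation of the Fisher information}
Both terms of \eqref{split} are easy to evaluate when $v_n$ varies slowly.

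\begin{proposition}\label{pr:slow}
Fix a polynomial $\psi$ and a real number $h$. Suppose that
\begin{align}
v_n=\psi\left(\frac{n+h}{N}\right)+\cO(N^{-2}),\qquad 0\le n\le N. \label{slow}
\end{align}
Then
\begin{align}
\bo g'\bo v&=\frac{y}{1-y}\,\psi(0)+\cO(N^{-1}), \label{gv}\\
s\,\bo v'\bo T^{-1}\bo v&=N\int_0^1\psi(t)^2\,dt+(h-\ell)\psi(1)^2\nonumber\\
&\qquad-(h+\ell)\psi(0)^2+\cO(N^{-1}). \label{vTv}
\end{align}
\end{proposition}
\begin{IEEEproof} See Appendix \ref{app:slow}. \end{IEEEproof}

\emph{Remark \ref{pr:slow}.1: Effective window:} Up to $\cO(N^{-1})$, the right side of \eqref{vTv} equals $\int_\ell^{N-\ell}\psi((t+h)/N)^2dt$. The differences are thus as informative as a continuous record of their mean in white noise, shortened by $\ell$ at each end.

To write \eqref{vTv} in matrix form, let $\bo e=[1,\ldots,1]'$ and $\bo f=[1,0,\ldots,0]'$, and let $\bo H$ be the Hilbert matrix, $[\bo H]_{p,q}=1/(p+q+1)$ for $0\le p,q\le P$. For $\phi(t)=\sum_{p=0}^P\theta_pt^p$,
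\begin{align}
\int_0^1\phi^2\,dt=\bo\theta'\bo H\bo\theta,\quad \phi(1)=\bo e'\bo\theta,\quad \phi(0)=\bo f'\bo\theta. \label{forms}
\end{align}
The matrices that arise are inverted by the following known result \cite{Peleg91}.

\begin{lemma}\label{lem:hilbert}
Let $\bo A=c_0\bo H+N^{-1}(c_1\bo e\bo e'+c_2\bo f\bo f')+\cO(N^{-2})$ with $c_0\ne0$. For large $N$, the inverse of $\bo A$ exists and is bounded, and
\begin{align*}
[\bo A^{-1}]_{p,p}=\frac{K_{P,p}}{c_0}\left[\frac1{2p+1}-\frac{c_1+c_2L_{P,p}}{Nc_0}+\cO(N^{-2})\right],
\end{align*}
where $L_{P,p}\triangleq(P+1)^2/(p+1)^2$ and
\begin{align*}
K_{P,p}\triangleq\left[(P+p+1)\binom{P+p}{p}\binom Pp\right]^2 .
\end{align*}
\end{lemma}
\begin{IEEEproof} See Appendix \ref{app:hilbert}. \end{IEEEproof}

\subsection{Cram\'er-Rao Bounds for $\rho<1$}
Let $\bo E\triangleq\text{diag}\{1,N,\ldots,N^P\}$. Fix $\bo\theta$ and take $\bo\beta=\bo E^{-1}\bo\theta$, so that $x_n=\phi(n/N)$. By Taylor's formula, with a dot for the derivative,
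\begin{align*}
v_n=(1-\rho)\phi(n/N)+N^{-1}\dot\phi(n/N)+\cO(N^{-2}).
\end{align*}
Hence \eqref{slow} holds with $\psi=(1-\rho)\phi$ and $h=1/(1-\rho)$. The first term of \eqref{split} is given by \eqref{vTv}. For the second, \eqref{gv} gives
\begin{align*}
x_1+\bo g'\bo v=\frac{1-\rho y}{1-y}\,\phi(0)+\cO(N^{-1}).
\end{align*}
We add the two terms and use \eqref{forms}. By polarization, an estimate of a quadratic form at each fixed $\bo\theta$ is also an entrywise estimate of its symmetric matrix. Therefore
\begin{align}
\bo J=N\bo E\left[\xi_0\bo H+\frac{\xi_1\bo e\bo e'+\xi_2\bo f\bo f'}{N}+\cO(N^{-2})\right]\bo E, \label{J:stable}
\end{align}
where
\begin{align}
\begin{split}
\xi_0&\triangleq\frac{(1-\rho)^2}{\sigma^2s},\qquad \xi_1\triangleq\xi_0\left(\frac1{1-\rho}-\ell\right),\\
\xi_2&\triangleq\frac{(1-\rho y)^2}{\sigma^2\omega(1-y)^2}-\xi_0\left(\frac1{1-\rho}+\ell\right).
\end{split}\label{xi:stable}
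\end{align}
Lemma \ref{lem:hilbert} now yields \cite[Proposition 3]{Kar12}.

\begin{proposition}\label{pr:stable}
For $0\le\rho<1$, $1\le\tau\le\infty$ and $0\le p\le P$,
\begin{align}
[\bo V]_{p,p}=\frac{K_{P,p}}{N^{2p+1}\xi_0}\bigg[&\frac1{2p+1}-\frac{\xi_1+\xi_2L_{P,p}}{N\xi_0}\nonumber\\
&+\cO(N^{-2})\bigg]. \label{crb:stable}
\end{align}
\end{proposition}

\emph{Remark \ref{pr:stable}.1: Role of calibration:} The time $\tau$ enters only through $\omega$, which is nondecreasing in $\tau$. As observed in \cite{Kar12}, an older calibration leaves the leading term unchanged and can only raise the second.

\emph{Remark \ref{pr:stable}.2: White noise:} At $\rho=0$ we have $y=0$ and $\xi_1=-\xi_2=\xi_0/2$. For $P=1$, \eqref{crb:stable} gives $\xi_0[\bo V]_{0,0}=4/N+6/N^2+\cO(N^{-3})$. This agrees with the exact least-squares value $(4N+2)/(N^2-N)$.

\subsection{Cram\'er-Rao Bounds for $\rho=1$}
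Here $s=\gamma=(1-y)^2/y$, and $\bo v$ depends only on $\bo\beta_*\triangleq[\beta_1,\ldots,\beta_P]'$. We may therefore write
\begin{align*}
\bo v'\bo T^{-1}\bo v=\bo\beta_*'\bo G\bo\beta_*,\qquad x_1+\bo g'\bo v=\beta_0+\bo b'\bo\beta_*,
\end{align*}
with $\bo G$ symmetric and $b_p=1+\sum_ng_n[(n+1)^p-n^p]$. By \eqref{gsum},
\begin{align}
b_1=\frac1{1-y}+\cO(N^{-1}),\qquad b_p=\cO(1). \label{b}
\end{align}
Equation \eqref{split} says that the FIM is block diagonal in the coordinates $(\beta_0+\bo b'\bo\beta_*,\,\bo\beta_*)$. Returning to $\bo\beta$, we obtain the exact formulas
\begin{align}
\begin{split}
[\bo V]_{0,0}&=\sigma^2(\omega_N+\bo b'\bo G^{-1}\bo b),\\
[\bo V]_{p,p}&=\sigma^2[\bo G^{-1}]_{p,p},\qquad 1\le p\le P.
\end{split}\label{exact}
\end{align}
If $P=0$, then $\bo G$ and $\bo b$ are absent and nothing remains to be computed.

For $P\ge1$, let $\bo W\triangleq\text{diag}\{1,2N,\ldots,PN^{P-1}\}$. Fix $\psi(t)=\sum_{q=0}^{P-1}\theta_qt^q$ and take $\bo\beta_*=\bo W^{-1}\bo\theta$. Then $v_n=\int_n^{n+1}\psi(t/N)\,dt$, so \eqref{slow} holds with $h=1/2$. Equation \eqref{vTv} becomes
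\begin{align}
\bo G=\frac N\gamma\bo W\left[\bo H-\frac{y\,\bo e\bo e'+\bo f\bo f'}{N(1-y)}+\cO(N^{-2})\right]\bo W, \label{G}
\end{align}
where $\bo H$, $\bo e$ and $\bo f$ now have dimension $P$.

Lemma \ref{lem:hilbert}, with $P-1$ in place of $P$, gives the diagonal of $\bo G^{-1}$. It also shows that $[\bo G^{-1}]_{p,q}=\cO(N^{1-p-q})$ for $1\le p,q\le P$. Since $K_{P-1,0}=P^2$, it follows from \eqref{b} that
\begin{align*}
\bo b'\bo G^{-1}\bo b=\frac{b_1^2\gamma P^2}{N}+\cO(N^{-2})=\frac{P^2}{Ny}+\cO(N^{-2}).
\end{align*}
Substitution in \eqref{exact} yields \cite[Proposition 4]{Kar12}, with its constants evaluated.

\begin{proposition}\label{pr:walk}
For $\rho=1$ and $1\le\tau<\infty$,
\begin{align}
[\bo V]_{0,0}=\sigma^2\left[1-y+\gamma\tau+\frac{P^2}{Ny}+\cO(N^{-2})\right],
\end{align}
and for $1\le p\le P$,
\begin{align}
[\bo V]_{p,p}=\frac{\gamma\sigma^2K_{P-1,p-1}}{p^2N^{2p-1}}\bigg[&\frac1{2p-1}+\frac{y+P^2/p^2}{N(1-y)}\nonumber\\
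&+\cO(N^{-2})\bigg].
\end{align}
\end{proposition}

\emph{Remark \ref{pr:walk}.1: Role of calibration:} Neither $\bo G$ nor $\bo b$ involves $\tau$. By \eqref{exact}, the bounds for $p\ge1$ are independent of $\tau$ at every sample size. The bound for $\beta_0$ has a positive limit and grows by exactly $\gamma\sigma^2$ per unit of $\tau$. This is as expected, since $d_1$ acts as a random shift of $\beta_0$.

\section{Multiple Sensors}\label{sec:multi}
For a fixed number of independent sensors observing the same signal, the FIMs add. If all the sensors have $\rho<1$, the sum again has the form \eqref{J:stable}. Hence \eqref{crb:stable} holds with each $\xi_i$ summed over the sensors.

For one sensor with $\rho=1$, \eqref{b} gives $\bo W^{-1}\bo b=\bo f/(1-y)+\cO(N^{-1})$. Put $\bo U\triangleq\text{diag}\{1,\bo W\}$. By \eqref{split} and \eqref{G}, the matrix $\bo U^{-1}\bo J\bo U^{-1}$ equals
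\begin{align}
\begin{bmatrix}\xi_2&\xi_3\bo f'\\ \xi_3\bo f&N\xi_4\bo H+\xi_5\bo e\bo e'+\xi_6\bo f\bo f'\end{bmatrix}+\cO(N^{-1}),
\end{align}
where the error in the top-left entry is exponentially small and
\begin{align}
\begin{split}
\xi_2&\triangleq\frac1{\sigma^2\omega},\qquad \xi_3\triangleq\frac{\xi_2}{1-y},\qquad \xi_4\triangleq\frac1{\sigma^2\gamma},\\
\xi_5&\triangleq-\frac{y\,\xi_4}{1-y},\qquad \xi_6\triangleq\frac{\xi_2}{(1-y)^2}-\frac{\xi_4}{1-y}.
\end{split}\label{xi:walk}
\end{align}
This form is also preserved by addition. Suppose that all the sensors have $\rho=1$, and let the $\xi_i$ denote the summed constants. The Schur complement of the top-left entry is $N$ times a matrix covered by Lemma \ref{lem:hilbert}, with $c_0=\xi_4$, $c_1=\xi_5$ and $c_2=\xi_6-\xi_3^2/\xi_2$. Block inversion gives
\begin{align}
\begin{split}
[\bo V]_{0,0}&=\frac1{\xi_2}\left[1+\frac{P^2\xi_3^2}{N\xi_2\xi_4}+\cO(N^{-2})\right],\\
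[\bo V]_{p,p}&=\frac{K_{P-1,p-1}}{N^{2p-1}p^2\xi_4}\bigg[\frac1{2p-1}-\frac{\widetilde\xi}{N}+\cO(N^{-2})\bigg]
\end{split}\label{crb:multi}
\end{align}
for $1\le p\le P$, where $\widetilde\xi\triangleq(c_1+c_2P^2/p^2)/c_0$. For a single sensor, \eqref{crb:multi} is Proposition \ref{pr:walk} in the form stated in \cite{Kar12}.

\section{Conclusion}\label{sec:conc}
We have recovered the second-order bounds of \cite{Kar12}, together with the underlying expansions of the FIM, from one estimate for a tridiagonal quadratic form. The two drift regimes differ in the input to that estimate, which is a multiple of the signal for $\rho<1$ and its derivative for $\rho=1$. Higher-order autoregressive drift leads to a wider banded covariance and would be a natural next case for the method.

\appendices
\section{Proof of Proposition \ref{pr:split}}\label{app:split}
By scaling, take $\sigma=1$. For $1\le n\le N-1$, let
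\begin{align*}
u_n\triangleq z_{n+1}-\rho z_n=v_n+\delta_n+w_{n+1}-\rho w_n .
\end{align*}
Since $z_1=x_1+d_1+w_1$ and $\gamma+1+\rho^2=s+2\rho$, we have
\begin{align*}
\text{Cov}(\bo u)=\bo T,\quad \text{Cov}(\bo u,z_1)=-\rho\bo i_1,\quad \text{Var}(z_1)=1+\gamma S.
\end{align*}
Hence $z_1+\bo g'\bo u$ is uncorrelated with $\bo u$, and it has mean $x_1+\bo g'\bo v$ and variance $\omega_N$. The pair $(\bo u,\,z_1+\bo g'\bo u)$ is an invertible linear transform of the observations. Such a transform leaves the form \eqref{fim} unchanged, which proves \eqref{split}.

If $\rho=0$, then $y=0$ and $\bo g=\bo 0$. Otherwise, $\bo T\bo g=\rho\bo i_1$ is the recurrence $(s+2\rho)g_n=\rho(g_{n-1}+g_{n+1})$ with end values $g_0=1$ and $g_N=0$. By \eqref{def:y}, both $y^n$ and $y^{-n}$ satisfy the recurrence. Thus
\begin{align*}
g_n=\frac{y^n-y^{2N-n}}{1-y^{2N}}=y^n+\cO(y^N).
\end{align*}

\section{Proof of Proposition \ref{pr:slow}}\label{app:slow}
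Since $v_n=\psi(0)+\cO((n+1)/N)$, Equation \eqref{gv} follows from \eqref{gsum}. The vector $\widetilde{\bo g}\triangleq\rho\bo T^{-1}\bo i_{N-1}$ is $\bo g$ in reverse order, so likewise $\widetilde{\bo g}'\bo v=\frac{y}{1-y}\psi(1)+\cO(N^{-1})$.

Let $r_n\triangleq v_{n+1}-2v_n+v_{n-1}$ for $1\le n\le N-1$. By \eqref{slow}, $r_n=\cO(N^{-2})$. The definition of $\bo T$ gives
\begin{align}
\bo T\bo v=s\bo v+\rho v_0\bo i_1+\rho v_N\bo i_{N-1}-\rho\bo r. \label{key}
\end{align}
Multiplying on the left by $\bo v'\bo T^{-1}$, we get
\begin{align*}
s\,\bo v'\bo T^{-1}\bo v=\bo v'\bo v-v_0\,\bo g'\bo v-v_N\,\widetilde{\bo g}'\bo v+\rho\,\bo v'\bo T^{-1}\bo r .
\end{align*}
The last term is bounded in modulus by $\|\bo v\|\|\bo r\|/s=\cO(N^{1/2}N^{-3/2})=\cO(N^{-1})$. The two middle terms contribute $-\frac{y}{1-y}[\psi(0)^2+\psi(1)^2]+\cO(N^{-1})$. For the first term, the midpoint rule gives
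\begin{align*}
\bo v'\bo v&=N\int_{(h+1/2)/N}^{1+(h-1/2)/N}\psi(t)^2\,dt+\cO(N^{-1})\\
&=N\int_0^1\psi(t)^2\,dt+(h-\tfrac12)\psi(1)^2\\
&\qquad-(h+\tfrac12)\psi(0)^2+\cO(N^{-1}).
\end{align*}
These contributions add up to \eqref{vTv}.

\section{Proof of Lemma \ref{lem:hilbert}}\label{app:hilbert}
By \eqref{forms}, $\bo H$ is positive definite. We invert it by standard devices for Cauchy matrices \cite{Schechter59}, \cite{HR84}. Taking residues at $t=-q-1$ gives the partial fraction expansion
\begin{gather*}
\prod_{j=0}^P\frac{t-j}{t+j+1}=1-\sum_{q=0}^P\frac{k_q}{t+q+1},\\
k_q=(-1)^{P+q}\frac{(P+q+1)!}{(q!)^2(P-q)!}.
\end{gather*}
Note that $k_p^2=K_{P,p}$. Setting $t=0,\ldots,P$ shows that $\bo H\bo k=\bo e$.

With $\bo\Lambda\triangleq\text{diag}\{\frac12,\frac32,\ldots,P+\frac12\}$, we have $\bo\Lambda\bo H+\bo H\bo\Lambda=\bo e\bo e'$. Multiplying by $\bo H^{-1}$ on both sides gives $[\bo H^{-1}]_{p,q}=k_pk_q/(p+q+1)$. Consequently,
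\begin{gather*}
[\bo H^{-1}]_{p,p}=\frac{K_{P,p}}{2p+1},\qquad [\bo H^{-1}\bo e]_p^2=K_{P,p},\\
[\bo H^{-1}\bo f]_p^2=K_{P,p}L_{P,p}.
\end{gather*}
The lemma follows by inserting these values in the Neumann expansion
\begin{align*}
\bo A^{-1}=\frac{\bo H^{-1}}{c_0}-\frac{\bo H^{-1}(c_1\bo e\bo e'+c_2\bo f\bo f')\bo H^{-1}}{Nc_0^2}+\cO(N^{-2}).
\end{align*}

\section{Agreement of the Constants}\label{app:const}
Take $\sigma=1$, and take $\rho>0$, as the formulas of \cite{Kar12} require. The root $y$ is the same in both papers. We mark the constants of \cite{Kar12} with a bar. They are expressed through
\begin{align*}
\nu=\frac{y\gamma}{\rho(1-y^2)},\quad \kappa=\frac{y(\rho-y)}{1-\rho y},\quad \eta=\frac{1-y^2}{\mu}-1,
\end{align*}
where $\mu=1-\rho y+y\rho^{2\tau}/(\rho S)$. The first three are
\begin{gather*}
\bar\xi_0=1-\nu\frac{1+y}{1-y},\qquad \bar\xi_1=\frac12-\nu\frac{1+2\kappa-2y-y^2}{2(1-y)^2},\\
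\bar\xi_2=-\bar\xi_1-\nu\frac{\eta+\kappa-2y}{(1-y)^2}.
\end{gather*}
Equation \eqref{def:y} gives $\nu(1+y)/(1-y)=\gamma/s$ and $\gamma y=(\rho-y)(1-\rho y)$. Hence $\bar\xi_0=(1-\rho)^2/s$, $\bar\xi_1=\bar\xi_0/2+C_1$ and $\bar\xi_2=-\bar\xi_0/2+C_2$, where
\begin{align*}
C_1&\triangleq\frac{\nu(y-\kappa)}{(1-y)^2}=\frac{(1-\rho)(\rho-y)}{s(1-y)},\\
C_2&\triangleq\frac{\nu(y-\eta)}{(1-y)^2}=\frac\gamma s\left(\frac1{1-y}-\frac1\mu\right).
\end{align*}
From $\rho^{2\tau}=1-(1-\rho^2)S$ we get $\rho\mu=\rho-y+y/S$, and so $\rho S(1-\rho y)\mu=y\omega$. Substituting this and $\gamma S=\omega-(1-\rho y)$ gives
\begin{align*}
C_2=\frac{(1-\rho y)^2}{\omega(1-y)^2}-\frac{\bar\xi_0}{1-y}-\frac{\rho(1-\rho)}{s}.
\end{align*}

For $\rho<1$, we have $C_1=\bar\xi_0(\frac1{1-\rho}-\frac1{1-y})$ and $\rho(1-\rho)/s=\bar\xi_0(\frac1{1-\rho}-1)$. Since $\ell=\frac1{1-y}-\frac12$, the constants $\bar\xi_0,\bar\xi_1,\bar\xi_2$ are those of \eqref{xi:stable}.

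For $\rho=1$, we have $\bar\xi_2=C_2=1/\omega$, $\kappa=y$ and $\nu=(1-y)/(1+y)$. The remaining constants, as specified by Equation (39) and Table I of \cite{Kar12}, are
\begin{gather*}
\bar\xi_3=\frac{\nu(y-\eta)}{(1-y)^3},\quad \bar\xi_4=\frac1\gamma,\quad \bar\xi_5=-\frac{y^2}{(1-y)^3},\\
\bar\xi_6=-\bar\xi_5+\nu\,\frac{y-\eta-y(1+y)^2}{(1-y)^4}.
\end{gather*}
Thus $\bar\xi_3=C_2/(1-y)$ and $\bar\xi_6=C_2/(1-y)^2-y/(1-y)^3$. Since $1/\gamma=y/(1-y)^2$, the constants $\bar\xi_2,\ldots,\bar\xi_6$ are those of \eqref{xi:walk}.

\end{document}
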